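\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
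\newcommand{\vh}{\mathbf{h}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mF}{\mathrm{F}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\mM}{\mathrm{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf The exact exponential convergence rate of the moment-SOS hierarchy for exit location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schlosser and Tacchi proved that a moment-sum-of-squares hierarchy for the exit location of a diffusion from the unit ball converges faster than any power of the relaxation order $\ell$. We show that the convergence is exponential, on the ball and on every smooth semialgebraic domain with a regular Archimedean description. For the ball and for generic domains we identify the rate: the error satisfies $\limsup e_\ell^{1/\ell}=R^{-2}$, where $R$ measures how far the value function extends holomorphically. Every rate in $(0,1)$ occurs. For additive noise on the ball and a drift of degree $\nu$, the error is at most $C^\ell\ell^{-2\ell/(\nu+1)}$, which is sharp for odd $\nu$. The main tool is a Positivstellensatz for arbitrary Archimedean quadratic modules. It certifies bounds on polynomials of degree $2\ell$ at order $\ell+\cO(1)$, with an arbitrarily small exponential loss.
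\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SoS) hierarchy approximates a generalized moment problem (GMP) by a sequence of semidefinite programs (SDPs). One application, due to Henrion, Junca and Velasco \cite{HJV}, gives guaranteed bounds on the expectation of a polynomial at the point where a diffusion leaves a semialgebraic set. Since the size of the SDPs grows quickly with their order $\ell$, one wants to know how fast these bounds converge.

Convergence rates are usually derived from effective versions of Putinar's Positivstellensatz \cite{NS,BM,Slot,HVZ}. For a fixed polynomial, the optimal dependence of the order on the positivity margin has recently been found \cite{ZG,Opt}. In a GMP, however, the polynomial to be certified changes with $\ell$, and the dependence on its degree matters as well. Exponential rates are known in special situations, such as the minimization of trigonometric polynomials under a nondegeneracy condition \cite{BR} and the volume of quasi-homogeneous sublevel sets \cite{HL}.

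For exit location, Schlosser, Tacchi and Lazarev \cite{STL} obtained a polynomial rate on smooth domains. On the unit ball, Schlosser and Tacchi \cite{ST} reached $\cO(\ell^{-s})$ for every $s$, for a variant of the hierarchy that uses trigonometric sums of squares on the sphere. To our knowledge this is the best rate available for the problem.

This text improves that result in three ways. First, the standard hierarchy converges exponentially on every smooth domain with a regular Archimedean description (Theorem~\ref{thm:main}). Second, we determine the exponential rate exactly, for generic domains and for both hierarchies on the ball (Theorems~\ref{thm:main} and~\ref{thm:ball}). It equals the rate of best uniform approximation of the value function by polynomials of degree $2\ell$, so the SoS constraints cost nothing on the exponential scale. Third, for additive noise on the ball the convergence is super-exponential (Theorem~\ref{thm:ball}). Proposition~\ref{prop:sharp} gives examples that attain these rates. As in \cite{STL,ST}, we approximate the value function, perturb the approximation into the feasible set, and certify the result. The certificate comes from a new Positivstellensatz, Theorem~\ref{thm:psatz}.

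\section{Notation}

Throughout, $n\geq2$. The real and complex polynomials of degree at most $d$ are denoted by $\R_d[\vx]$ and $\CC_d[\vz]$. For $f\in\CC[\vz]$, the polynomials $\re f,\im f\in\R[\vx]$ are obtained by taking real and imaginary parts of the coefficients. We write $\|f\|_U:=\sup_U|f|$. Neighborhoods of subsets of $\R^n$ are taken in $\CC^n$, and ``near $\bK$'' means on an open neighborhood of $\bK$. For a tuple $\vq=(q_1,\dots,q_M)$ of polynomials and $\alpha\in\N^M$ we set
\[
\vq^\alpha:=\prod_jq_j^{\alpha_j},\qquad|\alpha|:=\sum_j\alpha_j,\qquad|\alpha|_\vq:=\sum_j\alpha_j\deg q_j .
\]
With $b(\vx):=1-\vx^\top\vx$, the unit ball and sphere of $\R^n$ are $\bB=\{b\geq0\}$ and $\bS=\{b=0\}$. The interior in $\R^n$ of a set $\bX$ is $\mathring\bX$. The letter $C$ denotes positive constants that may change from line to line and do not depend on the varying degree or order.

\section{Preliminaries}

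We need Putinar's theorem, in its qualitative form only, and some classical complex analysis.

\subsection{Quadratic modules}

\begin{dfn}
For $\vp=(p_1,\dots,p_m)\in\R[\vx]^m$ let $\bX(\vp):=\{\vx\in\R^n:p_i(\vx)\geq0\text{ for all }i\}$. With $p_0:=1$, the truncated quadratic module of order $\ell$ is
\[
\cQ_\ell(\vp):=\Big\{\sum_{i=0}^m\sigma_ip_i\;:\;\sigma_i\text{ a sum of squares},\ \deg(\sigma_ip_i)\leq2\ell\Big\}.
\]
The module $\cQ(\vp):=\bigcup_\ell\cQ_\ell(\vp)$ is Archimedean if it contains $c-\vx^\top\vx$ for some $c>0$.
\end{dfn}

\begin{thm}[Putinar \cite{Put}]\label{thm:putinar}
If $\cQ(\vp)$ is Archimedean, it contains every polynomial that is strictly positive on $\bX(\vp)$.
\end{thm}

Every polynomial of degree at most $2\ell$ is a difference of two sums of squares of degree at most $2\ell$. Hence
\begin{equation}\label{eq:ideal}
p_i\cdot\R_{2\ell}[\vx]\subset\cQ_{\ell+\deg p_i}(\vp,-p_i).
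\end{equation}

\subsection{Polynomial approximation of holomorphic functions}

For a nonempty compact set $\bK\subset\R^n$ and $\rho\geq1$ let
\begin{equation}\label{eq:level}
\bK_\rho:=\{\vz\in\CC^n:|q(\vz)|\leq\rho^{\deg q}\|q\|_\bK\text{ for all nonzero }q\in\CC[\vz]\}.
\end{equation}
These compact sets increase with $\bK$ and with $\rho$. They are the sublevel sets of Siciak's extremal function $\Phi_\bK(\vz):=\inf\{\rho\geq1:\vz\in\bK_\rho\}$, see \cite{Sic,Kli}. We use three known facts.
\begin{enumerate}
\item[(F1)] Real compact sets are polynomially convex, that is, $\bK_1=\bK$. Hence every neighborhood of $\bK$ contains $\bK_\rho$ for some $\rho>1$.
\item[(F2)] If $\bK$ is semialgebraic and is the closure of its interior in $\R^n$, then $\Phi_\bK$ is finite and continuous on $\CC^n$ \cite{Ple}.
\item[(F3)] $\bB_\rho=\{\vz\in\CC^n:\|\vz\|_2^2+|\vz^\top\vz-1|\leq\frac12(\rho^2+\rho^{-2})\}$. This is Lundin's formula \cite[Section 5.4]{Kli}.
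\end{enumerate}

The next lemma is Oka's device of lifting a polynomial polyhedron to a polydisc.

\begin{lem}\label{lem:oka}
Let $\Omega\subset\CC^N$ be open. Let $\cF$ be a set of polynomials that contains a nonzero multiple of each coordinate, and suppose that for each $\vz\notin\Omega$ some $q\in\cF$ has $|q(\vz)|>1$. Then there is a tuple $\vq\in\cF^M$ such that $\Pi:=\{\max_j|q_j|<1\}$ is relatively compact in $\Omega$ and the following holds. For each $t\in(0,1)$ there is $C$ such that every holomorphic $f$ on $\Omega$ has an expansion
\[
f=\sum_{\alpha\in\N^M}c_\alpha\vq^\alpha\quad\text{on }\Pi,\qquad\sum_\alpha|c_\alpha|t^{|\alpha|}\leq C\|f\|_\Pi,
\]
which converges absolutely and locally uniformly.
\end{lem}

\begin{proof}
Start with the multiples of the coordinates. They define a closed polydisc, whose part outside $\Omega$ is compact and so is covered by finitely many sets $\{|q|>1\}$ with $q\in\cF$. Adding these $q$ gives $\vq$.

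The map $\vq$ sends $\Pi$ biholomorphically onto a closed complex submanifold of the open unit polydisc of $\CC^M$. By the Oka--Cartan theorem \cite[Theorem 7.4.8]{Hor}, every holomorphic function on such a submanifold extends to the polydisc. Thus $\phi\mapsto\phi\circ\vq$ is a continuous surjection between the Fr\'echet spaces of holomorphic functions on the polydisc and on $\Pi$, and it is therefore open. By Cauchy's estimates, the functions $\phi$ whose Taylor coefficients satisfy $\sum|c_\alpha|t^{|\alpha|}\leq1$ form a neighborhood of $0$. Its image contains all $f$ with $\|f\|_\Pi\leq1/C$, for some $C$.
\end{proof}

We deduce the form of the Bernstein--Walsh--Siciak theorem \cite{Sic} that we need. It assumes no regularity of $\bK$.

\begin{lem}\label{lem:approx}
Let $\rho>1$ and let $f$ be holomorphic near $\bK_\rho$. There are a neighborhood $U$ of $\bK$ and polynomials $f_d\in\CC_d[\vz]$ such that $\|f-f_d\|_U\leq C\rho^{-d}$ and $f_d\to f$ pointwise on $\bK_\rho$.
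\end{lem}

\begin{proof}
Let $\cF$ consist of the nonconstant $q$ with $\|q\|_\bK<\rho^{-\deg q}$, and let $\Omega$ be the domain of $f$. By \eqref{eq:level} and rescaling, Lemma~\ref{lem:oka} applies, and $\bK_\rho\subset\Pi$. Choose $t<1$ such that $U:=\{|q_j|<t\rho^{-\deg q_j}\text{ for all }j\}$ contains $\bK$. On $U$ we have $|\vq^\alpha|\leq t^{|\alpha|}\rho^{-|\alpha|_\vq}$. Hence $f_d:=\sum_{|\alpha|_\vq\leq d}c_\alpha\vq^\alpha$ has both properties.
\end{proof}

\section{Exit location estimation}

Let $W_t$ be a Brownian motion and consider the diffusion
\[
dX_t=\vf_0(X_t)\,dt+\mF(X_t)\,dW_t,\qquad X_0=\vx_0,
\]
in a set $\bX=\bX(\vp)\subset\R^n$. With $\tau$ the hitting time of $\partial\bX$, the quantity to be computed is $v^\star(\vx_0):=\mathbb{E}[g(X_\tau)]$.

\begin{asm}\label{asm}\leavevmode
\begin{enumerate}
\item[\bf 1.1] The function $g$ and the entries of $\vf_0$ and $\mF$ are polynomials.
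\item[\bf 1.2] The matrix $\mA=(a_{ij}):=\frac12\mF\mF^\top$ is positive definite on $\bX$.
\item[\bf 1.3] The module $\cQ(\vp)$ is Archimedean, $\mathring\bX$ is connected and contains $\vx_0$, and at each $\vx\in\bX$ the gradients of the $p_i$ that vanish at $\vx$ are linearly independent.
\end{enumerate}
\end{asm}

The setting of \cite{ST} is the case $\vp=b$. In general, $\bX$ is a compact manifold with corners. Its boundary is the union of the faces $\bY^i:=\bX(\vp,-p_i)$, $i\in I$, where $I$ indexes the nonempty ones. We call $\bX$ \emph{smooth} if the faces are pairwise disjoint. Let
\[
\cL v:=-\sum_{i,j=1}^na_{ij}\,\partial_i\partial_jv-\vf_0^\top\nabla v .
\]
The normalization in \cite{ST} corresponds to replacing $(\vf_0,\mF)$ by $(-\vf_0,\sqrt2\,\mF)$, which gives the same class of operators. Since $\bX$ satisfies an exterior sphere condition, the problem
\begin{equation}\label{eq:pde}
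\cL v=0\ \text{ in }\mathring\bX,\qquad v=g\ \text{ on }\partial\bX
\end{equation}
has a unique solution in $C(\bX)\cap C^2(\mathring\bX)$ \cite[Theorem 6.13]{GT}. By Dynkin's formula this solution is $v^\star$. Two numbers will govern the convergence rate.

\begin{dfn}
Let $R\in[1,\infty]$ be the supremum of all $\rho>1$ such that $v^\star$ is the restriction of a function holomorphic near $\bX_\rho$, with $R:=1$ if there is no such $\rho$. Let $R_\vp$ be the supremum of all $\rho\geq1$ such that, for each $i\in I$, $\nabla p_i$ has no zero on $\bY^i_\rho$.
\end{dfn}

\begin{rem}\label{rem:R}
By (F1), $R>1$ if and only if $v^\star$ extends holomorphically to a neighborhood of $\bX$. This holds whenever $\bX$ is smooth. Indeed, the boundary, the coefficients and the data in \eqref{eq:pde} are then real analytic. So $v^\star\in C^\infty(\bX)$ \cite[Theorem 6.19]{GT}, and $v^\star$ is analytic up to and across the boundary by the theorem of Morrey and Nirenberg \cite{MN}.

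By (F1) and Assumption 1.3 we always have $R_\vp>1$. By \eqref{eq:level}, $p_i$ vanishes on $\bY^i_\rho$. Hence $R_\vp=\infty$ if no $p_i$ has a common complex zero with its gradient. This is the case for balls, for ellipsoids, and for generic polynomials of given degrees.
\end{rem}

We call $v\in\R[\vx]$ a \emph{subsolution} if $\cL v\leq0$ on $\bX$ and $v\leq g$ on $\partial\bX$. The maximum principle then gives $v\leq v^\star$ on $\bX$. The next two lemmas will give lower bounds on the error.

\begin{lem}\label{lem:harnack}
For every compact $\bE\subset\mathring\bX$ there is $C$ such that all subsolutions $v$ satisfy
\[
\int_\bE|v^\star-v|\,d\vx\leq C\,\big(v^\star(\vx_0)-v(\vx_0)\big).
\]
\end{lem}

\begin{proof}
The function $h:=v^\star-v$ satisfies $h\geq0$ and $\cL h\geq0$. The weak Harnack inequality \cite[Theorem 8.18]{GT} gives $\int_{B(\vy,2r)}h\leq C\inf_{B(\vy,r)}h$ for real balls with $\overline{B(\vy,4r)}\subset\mathring\bX$, where $C$ is independent of $h$. For $\vy=\vx_0$ the infimum is at most $h(\vx_0)$. If $\|\vy-\vy'\|_2\leq r$, it is at most a constant times $\int_{B(\vy',2r)}h$. As $\mathring\bX$ is connected, for small $r$ finitely many chains of such balls starting at $\vx_0$ cover $\bE$.
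\end{proof}

\begin{lem}\label{lem:norm}
For every $\theta>1$ there are a compact set $\bE\subset\mathring\bX$ and $C$ such that $\|q\|_\bX\leq C\theta^d\int_\bE|q|\,d\vx$ for all $d\in\N$ and $q\in\R_d[\vx]$.
\end{lem}

This Bernstein--Markov type inequality is proved in the Appendix. The last lemma of this section will be used for the boundary constraint.

\begin{lem}\label{lem:division}
Let $1<\rho<\min\{R,R_\vp\}$ and $i\in I$. Then $g-v^\star=p_iw_i$ near $\bY^i_\rho$, with $w_i$ holomorphic.
\end{lem}

\begin{proof}
We drop the index $i$. Fix $\rho'\in(\rho,R)$ and extend $v^\star$ holomorphically near $\bX_{\rho'}\supset\bY_{\rho'}$. Let $J$ be the set of functions that are holomorphic near $\bY_{\rho'}$ and vanish on $\bY$. Then $g-v^\star\in J$.

Every $h\in J$ vanishes on $\bY_\rho$. Indeed, Lemma~\ref{lem:approx} gives $h_d\in\CC_d[\vz]$ with $\|h_d\|_\bY\leq C(\rho')^{-d}$ and $h_d\to h$ on $\bY_{\rho'}$, and \eqref{eq:level} gives $|h_d|\leq C(\rho/\rho')^d$ on $\bY_\rho$.

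Next, $J$ is stable under the vector fields $D_{jk}:=(\partial_jp)\partial_k-(\partial_kp)\partial_j$. They are tangent to $\{p=0\}$, so for $h\in J$ the function $D_{jk}h$ vanishes at the points of $\bY$ that lie on no other face. By Assumption 1.3 these points are dense in $\bY$.

Now let $\vz\in\bY_\rho$. Then $p(\vz)=0$ and $\partial_jp(\vz)\neq0$ for some $j$. Near $\vz$, the complex hypersurface $Z:=\{p=0\}$ is a manifold with coordinates $(z_k)_{k\neq j}$ and coordinate vector fields $D_{jk}/\partial_jp$. By the two preceding paragraphs, the Taylor series of $(g-v^\star)|_Z$ at $\vz$ is zero. So $g-v^\star$ vanishes on $Z$ near $\vz$, and it is divisible by $p$ there. The local quotients are unique and hence glue to a function $w$.
\end{proof}

\section{A Positivstellensatz at almost minimal order}

A polynomial of degree $2\ell$ cannot lie in a truncated module of order less than $\ell$. We show that an additive constant in the order is enough, provided the positivity margin absorbs a factor $\theta^{2\ell}$, where $\theta$ is as close to $1$ as we wish.

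\begin{thm}\label{thm:psatz}
Let $\cQ(\vh)$ be Archimedean and $\bK:=\bX(\vh)\neq\emptyset$. For every bounded neighborhood $U\subset\CC^n$ of $\bK$ and every $\theta>1$ there are $C\geq1$ and $\ell_0\in\N$ such that
\[
C\,\theta^{2\ell}\,\|f\|_U+\re f\in\cQ_{\ell+\ell_0}(\vh)\qquad\text{for all }\ell\in\N\text{ and }f\in\CC_{2\ell}[\vz].
\]
\end{thm}

\begin{proof}
We expand $f$ in products of finitely many fixed polynomials that are smaller than $1$ in modulus on $\bK$. Working with homogeneous polynomials ensures that no product has degree above $2\ell$.

\emph{Step 1: homogenization.} Let $\bK':=\{1\}\times\bK$ and
\[
H:=\{\zeta\in\CC^{n+1}:|q(\zeta)|\leq\|q\|_{\bK'}\text{ for all homogeneous polynomials }q\}.
\]
Distances are taken in the maximum norm. Choose $\varepsilon>0$ such that every $(z_0,\vz)$ at distance at most $2\varepsilon$ from $\bK'$ satisfies $0<|z_0|\leq\theta$ and $\vz/z_0\in U$. Let $\Omega$ be the open $\varepsilon$-neighborhood of $H$.

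For $f\in\CC_{2\ell}[\vz]$ put $\hat f(z_0,\vz):=z_0^{2\ell}f(\vz/z_0)$. Cauchy's estimates give
\[
|\partial^\beta\hat f|\leq\beta!\,(2\varepsilon)^{-|\beta|}\,\theta^{2\ell}\|f\|_U\quad\text{on }\bK',\qquad\beta\in\N^{n+1}.
\]
Each $\partial^\beta\hat f$ is homogeneous, so the same bound holds on $H$. Taylor expansion at the points of $H$ yields
\begin{equation}\label{eq:hat}
\|\hat f\|_\Omega\leq2^{n+1}\theta^{2\ell}\|f\|_U .
\end{equation}

\emph{Step 2: expansion.} Let $\cF$ be the set of nonconstant homogeneous polynomials $q$ with real coefficients and $\|q\|_{\bK'}<1$. Let $\zeta\notin H$. Rescaling and taking a power, we find a complex homogeneous $q$ with $\|q\|_{\bK'}<1$ and $|q(\zeta)|>2$. One of $\re q$ and $\im q$ has modulus above $1$ at $\zeta$, and it belongs to $\cF$ because $\bK'$ is real. So Lemma~\ref{lem:oka} applies to $\Omega$ and $\cF$ and gives a tuple $\vq$. Fix $t$ with $\max_j\|q_j\|_{\bK'}<t<1$ and set
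\[
s_j(\vx):=q_j(1,\vx)/t\in\R[\vx].
\]
None of these choices depends on $f$ or $\ell$.

The expansion $\hat f=\sum c_\alpha\vq^\alpha$ converges uniformly near the origin, and $\vq^\alpha$ is homogeneous of degree $|\alpha|_\vq$. Comparing homogeneous parts of degree $2\ell$ gives the polynomial identity $\hat f=\sum_{|\alpha|_\vq=2\ell}c_\alpha\vq^\alpha$. Set $z_0=1$ and $a_\alpha:=t^{|\alpha|}\re c_\alpha$. With \eqref{eq:hat} we obtain
\begin{equation}\label{eq:expansion}
\re f=\sum_{|\alpha|_\vq=2\ell}a_\alpha\vs^\alpha,\qquad\sum_{|\alpha|_\vq=2\ell}|a_\alpha|\leq C\theta^{2\ell}\|f\|_U .
\end{equation}

\emph{Step 3: certificates for the products.} Since $|s_j|<1$ on $\bK$, Theorem~\ref{thm:putinar} gives $L$ such that $1-s_j^2\in\cQ_L(\vh)$ for all $j$. For a product $\vs^\beta=s_{j_1}\cdots s_{j_k}$ it follows that
\[
1-\vs^{2\beta}=\sum_{i=1}^k(s_{j_1}\cdots s_{j_{i-1}})^2(1-s_{j_i}^2)\in\cQ_{L+|\beta|_\vq}(\vh).
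\]
Let $D:=\max_j\deg q_j$ and $|\alpha|_\vq=2\ell$. Collect factors of $\vs^\alpha$ one by one until their weight reaches $\ell$. This splits $\alpha=\beta+\gamma$ with $|\beta|_\vq,|\gamma|_\vq\leq\ell+D$. Therefore
\[
1\pm\vs^\alpha=\tfrac12\big[(\vs^\beta\pm\vs^\gamma)^2+(1-\vs^{2\beta})+(1-\vs^{2\gamma})\big]\in\cQ_{\ell+L+D}(\vh).
\]
Choosing the sign of $a_\alpha$, multiplying by $|a_\alpha|$ and summing, we get $\sum|a_\alpha|+\re f\in\cQ_{\ell+L+D}(\vh)$. The claim follows from \eqref{eq:expansion}, with $\ell_0:=L+D$.
\end{proof}

\begin{rem}
Step 1 is the classical Cartan--Thullen argument. Identities like those of Step 3 are standard when the $s_j$ are rescaled coordinates; see \cite[Lemma 3.1]{ZG} for a recent use. With that choice one pays the $\ell^1$-norm of the monomial coefficients, which can exceed $\|f\|_U$ by an exponential factor whose base is not close to $1$. Step 2 removes this loss. The idea of obtaining a loss $\theta^d$ from Cartan's theorems and the open mapping theorem is known from extension results for sections of ample line bundles \cite[Appendix]{Bost}.
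\end{rem}

\section{SDP formulation and convergence rate}

\subsection{General domains}

The hierarchy of \cite{HJV}, with the boundary described by its faces, consists of the SDPs
\begin{equation}\label{eq:sdp}
\begin{array}{rcl}
v^\star_\ell(\vx_0):=&\sup\limits_{v\in\R_{2\ell}[\vx]}&v(\vx_0)\\
&\text{s.t.}&-\cL v\in\cQ_\ell(\vp),\\
&&g-v\in\cQ_\ell(\vp,-p_i)\quad\text{for }i\in I.
\end{array}
\end{equation}
Feasible points are subsolutions, so the error
\[
e_\ell:=v^\star(\vx_0)-v^\star_\ell(\vx_0)
\]
is nonnegative. It is nonincreasing in $\ell$. It is finite for large $\ell$, since by Theorem~\ref{thm:putinar} any constant below $\min_\bX g$ is then feasible. Our main result is the following.

\begin{thm}\label{thm:main}
Under Assumption~\ref{asm},
\begin{equation}\label{eq:main}
R^{-2}\;\leq\;\limsup_{\ell\to\infty}e_\ell^{1/\ell}\;\leq\;\min\{R,R_\vp\}^{-2}.
\end{equation}
In particular:
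\begin{enumerate}
\item[(a)] If $\bX$ is smooth, then $e_\ell\in\cO(\lambda^\ell)$ for some $\lambda\in(0,1)$.
\item[(b)] In general, such a $\lambda$ exists if and only if $v^\star$ extends holomorphically to a neighborhood of $\bX$.
\item[(c)] If no $p_i$ has a common complex zero with its gradient, then $\limsup e_\ell^{1/\ell}=R^{-2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Statements (a)--(c) follow from \eqref{eq:main} and Remark~\ref{rem:R}.

\emph{Upper bound.} We first fix a polynomial used for perturbation. For large $c$, the function $\cL(-e^{cx_1})=(c^2a_{11}+cf_{01})e^{cx_1}$ is positive on $\bX$. Take a Taylor polynomial of $-e^{cx_1}$ of high degree, rescale it and add a constant. This gives $u\in\R[\vx]$ with $\cL u>1$ and $u>1$ on $\bX$. By Theorem~\ref{thm:putinar},
\begin{equation}\label{eq:u}
\cL u-1\in\cQ(\vp),\qquad u-1\in\cQ(\vp).
\end{equation}

If $R=1$, the upper bound holds because $e_\ell$ is eventually bounded. Otherwise let $1<\rho<\min\{R,R_\vp\}$ and $\theta>1$. Apply Lemma~\ref{lem:approx} to $v^\star$ on $\bX$, and to the functions $w_i$ of Lemma~\ref{lem:division} on $\bY^i$. We get $\varepsilon>0$ and $\phi_\ell,w_{i,\ell}\in\CC_{2\ell}[\vz]$ such that $v^\star-\phi_\ell$ and $w_i-w_{i,\ell}$ are bounded by $C\rho^{-2\ell}$ on the $2\varepsilon$-neighborhoods of $\bX$ and $\bY^i$ respectively. Let $U$ and $U_i$ be the corresponding $\varepsilon$-neighborhoods.

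Every ball centered on $\bX$ contains an open piece of $\mathring\bX$, so $\cL v^\star=0$ on $U$ by the identity theorem. Thus
\begin{align*}
-\cL\phi_\ell&=\cL(v^\star-\phi_\ell)&&\text{on }U,\\
g-\phi_\ell-p_iw_{i,\ell}&=(v^\star-\phi_\ell)+p_i(w_i-w_{i,\ell})&&\text{on }U_i .
\end{align*}
The left-hand sides are polynomials of degree at most $2\ell+\cO(1)$. The right-hand sides are bounded by $C\rho^{-2\ell}$, in the first line by Cauchy's estimates. We apply Theorem~\ref{thm:psatz} with $\vh=\vp$ to the first polynomial and with $\vh=(\vp,-p_i)$ to the second, and use \eqref{eq:ideal}. This gives $\ell_1$, independent of $\ell$, and $\eta_\ell=C(\theta/\rho)^{2\ell}$ such that
\[
\eta_\ell-\cL\re\phi_\ell\in\cQ_{\ell+\ell_1}(\vp),\qquad\eta_\ell+g-\re\phi_\ell\in\cQ_{\ell+\ell_1}(\vp,-p_i)\quad(i\in I).
\]
Enlarge $\ell_1$ so that \eqref{eq:u} holds in $\cQ_{\ell_1}(\vp)$, and set $v:=\re\phi_\ell-\eta_\ell u$. Then
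\begin{align*}
-\cL v&=(\eta_\ell-\cL\re\phi_\ell)+\eta_\ell(\cL u-1),\\
g-v&=(\eta_\ell+g-\re\phi_\ell)+\eta_\ell(u-1).
\end{align*}
So $v$ is feasible at order $\ell+\ell_1$, and
\[
e_{\ell+\ell_1}\leq\|v^\star-\phi_\ell\|_\bX+\eta_\ell\|u\|_\bX\leq C(\theta/\rho)^{2\ell}.
\]
Hence $\limsup e_\ell^{1/\ell}\leq(\theta/\rho)^2$. Now let $\theta\to1$ and $\rho\to\min\{R,R_\vp\}$.

\emph{Lower bound.} Suppose that $\limsup e_\ell^{1/\ell}<\rho^{-2}$ for some $\rho>1$. It suffices to show that $R\geq\rho$. For all large $\ell$ there is a subsolution $v_\ell\in\R_{2\ell}[\vx]$ with $v^\star(\vx_0)-v_\ell(\vx_0)\leq\rho^{-2\ell}$. Let $1<r<\rho$ and $1<\theta<\rho/r$. Lemmas~\ref{lem:norm} and~\ref{lem:harnack} give
\begin{equation}\label{eq:telescope}
\|v_{\ell+1}-v_\ell\|_\bX\leq C\theta^{2\ell}\int_\bE\big(|v^\star-v_{\ell+1}|+|v^\star-v_\ell|\big)\,d\vx\leq C(\theta/\rho)^{2\ell}.
\end{equation}
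By \eqref{eq:level} we get $\|v_{\ell+1}-v_\ell\|_{\bX_r}\leq C(r\theta/\rho)^{2\ell}$, so $(v_\ell)$ converges uniformly on $\bX_r$. The limit equals $v^\star$ on $\mathring\bX$ by Lemma~\ref{lem:harnack}, and on $\bX$ by continuity. It is holomorphic on $\{\Phi_\bX<r\}$, which is open by (F2) and contains $\bX_{r'}$ for $1\leq r'<r$. Therefore $R\geq r$, and we let $r\to\rho$.
\end{proof}

\begin{rem}
The upper bound is uniform in $\vx_0\in\bX$. Moreover, summing \eqref{eq:telescope} shows that feasible points with gap at most $\rho^{-2\ell}$ at the single point $\vx_0$ satisfy $\|v^\star-v_\ell\|_\bX\in\cO(r^{-2\ell})$ for all $1<r<\rho$. So solving \eqref{eq:sdp} for one initial point gives the value at all initial points, with the same exponential rate.
\end{rem}

\begin{rem}
Smoothness cannot be dropped in (a). Take $\bX=[-1,1]^2$, $\mA=\mI$, $\vf_0=0$ and $g=x_1^2$. If $v^\star$ were $C^2$ up to a corner, its boundary values would force $\Delta v^\star=2$ there, contradicting \eqref{eq:pde}. Hence $R=1$, and the convergence is not exponential.
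\end{rem}

\subsection{The unit ball}

Now let $\vp=b$. The hierarchy analyzed in \cite{ST} replaces the boundary constraint of \eqref{eq:sdp} by
\begin{equation}\label{eq:trig}
(g-v)\circ\psi\in\Sigma^\cT_\ell .
\end{equation}
Here $\psi$ maps $[0,1]^{n-1}$ onto $\bS$ by spherical coordinates, and its components are trigonometric polynomials. The cone $\Sigma^\cT_\ell$ consists of the sums of squares of real trigonometric polynomials of bandwidth $\ell$. We write $e^\cT_\ell$ for the error of this hierarchy. The main theorem of \cite{ST} states that $e^\cT_\ell\in\cO(\ell^{-s})$ for all $s\geq0$.

\begin{thm}\label{thm:ball}
Let Assumption~\ref{asm} hold with $\vp=b$, and let $(\bar e_\ell)$ be either $(e_\ell)$ or $(e^\cT_\ell)$.
\begin{enumerate}
\item[(a)] $\limsup_{\ell\to\infty}\bar e_\ell^{\,1/\ell}=R^{-2}<1$.
\item[(b)] $\bar e_\ell=0$ for some $\ell$ if and only if $v^\star$ is a polynomial.
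\item[(c)] If $\mA$ is constant and $\deg\vf_0\leq\nu$ with $\nu\geq0$, then $\bar e_\ell\leq C^\ell\,\ell^{-2\ell/(\nu+1)}$ for all large $\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
On the ball we can match the boundary values exactly. We claim that for every bounded neighborhood $U$ of $\bB$ and every $\theta>1$ there are $C$ and $\ell_1$ with
\begin{equation}\label{eq:residual}
\bar e_{\ell+\ell_1}\leq C\theta^{2\ell}\,\|\cL(g-bw)\|_U\qquad\text{for all }\ell\in\N,\ w\in\CC_{2\ell}[\vz].
\end{equation}
Put $\phi:=g-b\re w$ and $\eta:=C\theta^{2\ell}\|\cL(g-bw)\|_U$. By Theorem~\ref{thm:psatz}, $\eta\pm\cL\phi\in\cQ_{\ell+\ell_1}(b)$ for suitable $C$ and $\ell_1$. We may assume that \eqref{eq:u} holds in $\cQ_{\ell_1}(b)$. Since $b\circ\psi=0$ and $u\in\cQ(b)$, we may also assume that $u\circ\psi\in\Sigma^\cT_{\ell_1}$. Then $v:=\phi-\eta u$ satisfies $-\cL v\in\cQ_{\ell+\ell_1}(b)$ and $g-v=\eta u+b\re w$. For $\ell_1\geq2$ it is therefore feasible for both hierarchies at order $\ell+\ell_1$. Finally, $\cL(\phi+\eta u)\geq0$ on $\bB$ and $\phi+\eta u\geq g$ on $\bS$, so $v^\star\leq\phi+\eta u$ by the maximum principle. Thus $v^\star-v\leq2\eta u$, which proves \eqref{eq:residual}.

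\emph{(a)} We have $R>1$ by Remark~\ref{rem:R}. The proof of the lower bound in \eqref{eq:main} used only that feasible points are subsolutions of degree at most $2\ell$. It therefore applies to both hierarchies.

For the upper bound let $1<\rho<\rho'<R$, and extend $v^\star$ holomorphically to $\Omega:=\{\Phi_\bB<\rho'\}$. Every complex zero of $b$ has the form $\cosh(s)\,\ve+\mathrm{i}\sinh(s)\,\ve'$ with $s\in\R$ and orthonormal $\ve,\ve'\in\R^n$. So it lies on the curve $\gamma(t):=\cos(t)\,\ve+\sin(t)\,\ve'$, $t\in\CC$. By (F3), $\Phi_\bB(\gamma(t))=e^{|\im t|}$. The function $(g-v^\star)\circ\gamma$ is holomorphic on the strip $|\im t|<\log\rho'$ and vanishes on $\R$, so it is zero. Hence $g-v^\star$ vanishes on $\Omega\cap\{b=0\}$, where $\nabla b\neq0$. It follows that $w:=(g-v^\star)/b$ is holomorphic on $\Omega\supset\bB_\rho$.

Let $w_\ell\in\CC_{2\ell}[\vz]$ approximate $w$ as in Lemma~\ref{lem:approx}. By Cauchy's estimates, $\cL(g-bw_\ell)=\cL(b(w-w_\ell))$ is bounded by $C\rho^{-2\ell}$ on a fixed neighborhood of $\bB$. Apply \eqref{eq:residual}, and let $\theta\to1$ and $\rho\to R$.

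\emph{(b)} If $v^\star$ is a polynomial, then $g-v^\star$ vanishes on $\bS$ and is a multiple of $b$. So \eqref{eq:residual} gives $\bar e_\ell=0$ for large $\ell$. Conversely, if $\bar e_\ell=0$, then by Lemma~\ref{lem:harnack} $v^\star$ is a limit in $L^1_{\mathrm{loc}}(\mathring\bB)$ of elements of the finite-dimensional space $\R_{2\ell}[\vx]$. Hence it belongs to that space.

\emph{(c)} Let $\cL_0:=-\sum a_{ij}\partial_i\partial_j$, and let $G:L^2\to H^2\cap H^1_0$ be its bounded inverse on $\mathring\bB$ \cite[Theorems 8.3 and 8.12]{GT}. The map $w\mapsto\cL_0(bw)$ sends $\R_k[\vx]$ to itself. It is injective by the maximum principle, hence bijective, and so
\[
G\,\R_k[\vx]=b\,\R_k[\vx].
\]
This is the classical argument for the Dirichlet problem on ellipsoids, see \cite{KS}. Consequently $T:=\vf_0^\top\nabla G$ is bounded from $L^2$ to $H^1$ and maps $\R_k[\vx]$ into $\R_{k+\nu+1}[\vx]$. Also $\cL G=\mathrm{id}-T$.

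Put $h:=\cL_0(g-v^\star)$. Then $v^\star=g-Gh$, and $\cL v^\star=0$ becomes $h=Th+\cL g$. Let $h_k$ be the $L^2$-projection of $h$ onto $\R_k[\vx]$, and let $\delta_k:=\|h-h_k\|_{L^2}$. For $k\geq k_0:=\max\{1,\deg\cL g\}$ we have
\[
h-T(h-h_k)=Th_k+\cL g\in\R_{k+\nu+1}[\vx].
\]
The $L^2$-distance of any $\varphi\in H^1(\mathring\bB)$ from $\R_k[\vx]$ is at most $Ck^{-1}\|\varphi\|_{H^1}$. This follows by Sobolev extension from the same Jackson inequality on the cube \cite{CQ}. Therefore
\[
\delta_{k+\nu+1}\leq\frac Ck\,\|T(h-h_k)\|_{H^1}\leq\frac Ck\,\delta_k .
\]
Iterating gives $\delta_{k_0+j(\nu+1)}\leq C^j\delta_{k_0}/j!$. Since $\delta_k$ is nonincreasing, we get $\delta_k\leq C^kk^{-k/(\nu+1)}$ for $k\geq1$.

Write $Gh_{2\ell}=bw$ with $w\in\R_{2\ell}[\vx]$. The polynomial $\cL(g-bw)=(\mathrm{id}-T)(h-h_{2\ell})$ has degree at most $2\ell+\cO(1)$ and $L^2$-norm at most $C\delta_{2\ell}$. By Lemma~\ref{lem:norm} and \eqref{eq:level}, it is bounded by $C^\ell\delta_{2\ell}$ on the neighborhood $U:=\bB_2$. Now \eqref{eq:residual} gives (c).
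\end{proof}

The following examples show that these rates are attained.

\begin{prop}\label{prop:sharp}
Let $\vp=b$, $g=x_1$ and $\vx_0\in\mathring\bB$, and let $\bar e_\ell$ be as in Theorem~\ref{thm:ball}.
\begin{enumerate}
\item[(a)] For $\kappa>0$ let $\mF=\sqrt2\,(\kappa\mI,x_1\mI,\dots,x_n\mI)$ and $\vf_0=\frac{2n+4}{n+1}\vx$. Then
\[
\limsup_{\ell\to\infty}\bar e_\ell^{\,1/\ell}=\big(\sqrt{1+\kappa^2}-\kappa\big)^2 .
\]
As $\kappa$ varies, this takes every value in $(0,1)$.
\item[(b)] For odd $\nu\geq1$ let $\mA=\mI$ and $\vf_0=-\|\vx\|_2^{\nu-1}\vx$. Then
\[
\log\bar e_\ell=-\frac{2}{\nu+1}\,\ell\log\ell+\cO(\ell).
\]
\end{enumerate}
\end{prop}

\begin{proof}
For $v=x_1\varphi(t)$ with $t=\vx^\top\vx$ we have
\begin{equation}\label{eq:radial}
\Delta v=x_1\big(4t\varphi''+(2n+4)\varphi'\big),\qquad\vx^\top\nabla v=x_1(\varphi+2t\varphi').
\end{equation}

\emph{(a)} Here $\mA=(\kappa^2+\vx^\top\vx)\,\mI$, and \eqref{eq:radial} shows that \eqref{eq:pde} is solved by
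\[
v^\star(\vx)=x_1\Big(\frac{\kappa^2+1}{\kappa^2+\vx^\top\vx}\Big)^{1/(n+1)} .
\]
Let $\rho_0:=\kappa+\sqrt{1+\kappa^2}$, so that $\frac12(\rho_0^2+\rho_0^{-2})=2\kappa^2+1$. We have $\|\vz\|_2^2+|\vz^\top\vz-1|\geq1-2\re(\vz^\top\vz)$. By (F3), $\kappa^2+\vz^\top\vz$ thus has positive real part on $\bB_\rho$ for $\rho<\rho_0$, and so $R\geq\rho_0$. On the other hand, $\bB_{\rho_0}$ contains the segment from $0$ to $(\mathrm{i}\kappa,0,\dots,0)$, along which the continuation of $v^\star$ is unbounded. Hence $R=\rho_0$, and Theorem~\ref{thm:ball}(a) applies.

\emph{(b)} The upper bound is Theorem~\ref{thm:ball}(c). Put $\mu:=\nu+1$, which is even. By \eqref{eq:radial},
\[
v^\star(\vx)=x_1\sum_{j\geq0}c_j\|\vx\|_2^{\mu j},\qquad\frac{c_{j+1}}{c_j}=\frac{\mu j+1}{\mu(j+1)(\mu j+\mu+n)},
\]
where $c_0>0$ is chosen so that $\sum_jc_j=1$. In particular $C^{-j-1}\leq j!\,c_j\leq C^{j+1}$. The Taylor polynomial $P$ of $v^\star$ of degree $4\ell$ therefore satisfies $\|v^\star-P\|_\bB\leq C^\ell\ell^{-4\ell/\mu}$.

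Let $\ell$ be large and $j:=\lceil2\ell/\mu\rceil$, so that $2\ell<1+\mu j\leq4\ell$. For any subsolution $v\in\R_{2\ell}[\vx]$, the coefficient of $x_1^{1+\mu j}$ in $P-v$ is $c_j$. It is bounded by the maximum of $|P-v|$ on the closed unit polydisc, which lies in some $\bB_\rho$ by (F3). Using \eqref{eq:level} and then Lemmas~\ref{lem:norm} and~\ref{lem:harnack}, we get
\[
C^{-\ell}\ell^{-2\ell/\mu}\leq c_j\leq C^\ell\|P-v\|_\bB\leq C^\ell\big(v^\star(\vx_0)-v(\vx_0)+\|v^\star-P\|_\bB\big).
\]
For large $\ell$, the contribution of $\|v^\star-P\|_\bB$ is less than half of the left-hand side. Taking the infimum over feasible $v$ gives $\bar e_\ell\geq C^{-\ell}\ell^{-2\ell/\mu}$.
\end{proof}

The case $\nu=1$ of (b) is the Ornstein--Uhlenbeck process, for which the error is $\ell^{-\ell}e^{\cO(\ell)}$.

\begin{rem}
The Positivstellens\"atze used in \cite{ST} certify an approximation of degree $d$ at an order proportional to $d^{(n+4)/4}$. Combined with the analyticity of $v^\star$, they would give the rate $\exp(-c\,\ell^{4/(n+4)})$. An order linear in $d$ would give some exponential rate. The exact rate comes from the order $d/2+\cO(1)$ of Theorem~\ref{thm:psatz}.
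\end{rem}

\section{Conclusion}

The moment-SoS hierarchy for exit location converges exponentially exactly when the value function is analytic on the closed domain, and this holds on all smooth domains satisfying Assumption~\ref{asm}. On the ball and on generic domains, the rate is determined by the holomorphic extension of the value function. It does not depend on the interior starting point. On the ball it is the same for the standard hierarchy and for the trigonometric one of \cite{ST}.

Several questions remain open. The constants in Theorem~\ref{thm:psatz} come from compactness and the open mapping theorem, so they are not explicit. When $R_\vp<R$, the two bounds in \eqref{eq:main} differ and we have not determined the exact rate. We have shown sharpness of Theorem~\ref{thm:ball}(c) only for odd $\nu$.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $0<\delta<1$. The Legendre polynomials satisfy $|P_k|\leq1$ on $[-1,1]$ and $|P_k(y)|\leq(|y|+\sqrt{y^2-1})^k$ for real $y$ with $|y|\geq1$. Expanding a univariate polynomial $\varphi$ of degree at most $d$ in the Legendre basis of $[\delta,1]$ therefore gives
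\begin{equation}\label{eq:legendre}
|\varphi(0)|\leq\Lambda\int_\delta^1|\varphi(t)|\,dt,\qquad\Lambda:=\frac{(d+1)^2}{1-\delta}\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^d .
\end{equation}

Fix $\vy\in\bX$. By Assumption 1.3, the vectors $\xi$ with $\nabla p_i(\vy)^\top\xi>0$ for all $p_i$ vanishing at $\vy$ form a nonempty open cone. Let $\mM$ be an invertible matrix whose columns are sufficiently short vectors of this cone. By continuity there is $c>0$ such that, for all $\vx\in\bX$ close to $\vy$,
\[
p_i(\vx+\mM\vt)\geq c\,(t_1+\dots+t_n)\qquad\text{for all }i\text{ and all }\vt\in[0,1]^n .
\]
By compactness, one constant $c$ and finitely many matrices $\mM$ serve all $\vx\in\bX$. The set $\bE:=\{\vx:p_i(\vx)\geq c\delta\text{ for all }i\}$ is a compact subset of $\mathring\bX$. For each $\vx\in\bX$ it contains $\vx+\mM[\delta,1]^n$, where $\mM$ is the matrix serving $\vx$. Applying \eqref{eq:legendre} in each variable to $\vt\mapsto q(\vx+\mM\vt)$, we obtain
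\[
|q(\vx)|\leq\Lambda^n\,|\det\mM|^{-1}\int_\bE|q| .
\]
If $\delta$ is small enough in terms of $\theta$, then $\Lambda^n\leq C\theta^d$ for all $d$.
\end{proof}

\end{document}
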